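# Sharp Computational Limits of the Gibbs-ERM Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuzborskij, Cesa-Bianchi and Szepesvári (2019) bounded the excess risk of Gibbs-ERM in terms of the effective dimension $D$ of the risk Hessian. With $m$ examples, their bound is informative only at inverse temperatures $\gamma\ll\sqrt m$, and hence only when $m\gg D^2$. We show that for efficient learners these restrictions can be relaxed by logarithmic factors and no more.

We consider losses in $[0,1]$ whose population Gibbs densities have polynomial Poincaré constants at all temperatures and excess risk at most $D/(2\gamma)$, the value for a quadratic risk. Over this class, the minimax excess risk of learners that query the losses at $T$ points is
$$(1+o(1))\,\frac{D}{\sqrt{32\,m\ln T}},$$
provided that $T$ is superpolynomial, $\ln T=o(D)$, and the displayed quantity tends to zero. The lower bound holds for all algorithms. Its instances have a single critical point, and on them Gibbs-ERM achieves $\frac12\sqrt{D/m}$. Assuming injective one-way functions, a nearly quadratic gap in sample size persists for polynomial-time learners that read the entire sample. The upper bound comes from a tempering algorithm and does not require uniform convergence.

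## 1 Introduction

A learning problem consists of a loss $\ell:\mathbb R^d\times\mathcal Z\to[0,1]$ and an unknown distribution $\mathcal D$ on $\mathcal Z$. From an i.i.d. sample $S=(z_1,\dots,z_m)$, a learner seeks a parameter $w$ with small risk $R(w)=\mathbb E_z\,\ell(w,z)$. Write $\widehat R_S(w)=\frac1m\sum_i\ell(w,z_i)$ for the empirical risk and $R_\lambda(w)=R(w)+\lambda\|w\|^2$ for the regularized risk. The empirical and population Gibbs densities are
$$\widehat p_{S,\gamma}(w)\propto e^{-\gamma(\widehat R_S(w)+\lambda\|w\|^2)},\qquad p_\gamma(w)\propto e^{-\gamma R_\lambda(w)} .$$
*Gibbs-ERM* returns a draw from $\widehat p_{S,\gamma}$. It serves as a model for algorithms such as Stochastic Gradient Langevin Dynamics (SGLD).

*Effective dimension.* Let $w^\star_\lambda$ minimize $R_\lambda$, and put $R^\star=R(w^\star_\lambda)$ and $H^\star=\nabla^2R(w^\star_\lambda)$. The effective dimension is $D=\operatorname{tr}\big(H^\star(H^\star+2\lambda I)^{-1}\big)$. For a quadratic risk, Gaussian integration gives $\mathbb E_{p_\gamma}R-R^\star=D/(2\gamma)$. For non-convex risks, Kuzborskij et al. (2019) bound localized and global versions of the excess risk of Gibbs-ERM. Apart from terms that measure how far the risk is from quadratic, their bounds have order
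$$\frac D\gamma+\frac{\gamma}{\sqrt m}.\tag{1}$$

*The quadratic sample size.* The bound (1) is small only if $D\ll\gamma\ll\sqrt m$, which forces $m\gg D^2$. This looks like a defect of the proof. The generalization error of Gibbs-ERM is of order $\gamma/m$, so one expects that lower temperatures are safe and that $m\gg D$ suffices. We ask whether such an improvement can hold for the algorithms that Gibbs-ERM is meant to model.

### 1.1 Our Contribution

Following Raginsky et al. (2017), Kuzborskij et al. split the excess risk of an algorithm $A$ as
$$\mathbb E\,R(A(S))-R^\star=\underbrace{\mathbb E\,R(A(S))-\mathbb E_S\mathbb E_{\widehat p_{S,\gamma}}R}_{\text{computational}}+\underbrace{\mathbb E_S\mathbb E_{\widehat p_{S,\gamma}}R-R^\star}_{\text{statistical}}\tag{2}$$
and study the second term. We determine how small the sum can be.

Some assumption is needed, since minimizing a non-convex risk can be hard even with unlimited data. We assume that the *population* densities $p_\gamma$ have polynomially bounded Poincaré constants, so that the Langevin diffusion on the true risk relaxes in polynomial time. Any remaining hardness is then caused by the finite sample.

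**Lower bound.** We construct problems of this kind, with effective dimension about $D$, on which Gibbs-ERM has excess risk at most $D/(2\gamma)+\gamma/(8m)$ for $1\le\gamma\le m$. This is the improvement of (1) that one hopes for. Nevertheless, every learner that queries the losses at $T$ points has excess risk at least
$$(1-o(1))\,\frac{D}{2\gamma_T},\qquad\text{where }\gamma_T=\sqrt{8m\ln T}$$
(Theorem 1). Cooling beyond $\gamma_T$ therefore only moves error from the statistical term of (2) to the computational one. With polynomially many queries, a small constant excess risk requires $\Omega(D^2/\ln D)$ examples, whereas Gibbs-ERM needs $O(D)$. Theorem 2 gives a polynomial-time version that involves no oracle.

**Upper bound.** The threshold $\gamma_T$ is attained, including its constant. Using $\exp\big((1+o(1))\gamma^2/(8m)\big)$ evaluations of the empirical risk, up to polynomial factors, a tempering algorithm visits any fixed set of non-negligible mass under $p_\gamma$ (Theorem 3). This gives the exact minimax excess risk (Theorem 4). In this class, the tuned rate $\sqrt D\,m^{-1/4}$ of (1) can thus be replaced by its square, but the requirement $m\gtrsim D^2$ improves only by the factor $\ln T$.

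### 1.2 Additional Related Work

The closest positive results optimize a function that is *uniformly* close to a well-behaved one. Belloni et al. (2015) and Mangoubi and Vishnoi (2018) treat approximately convex functions by annealing. Zhang et al. (2017) bound hitting times of SGLD through a restricted Cheeger constant, and transfer the bound from $R$ to $\widehat R_S$ when $\|\widehat R_S-R\|_\infty=O(1/\gamma)$. At the usual rate $\sqrt{d/m}$ this takes $d\gamma^2$ examples, and for general bounded losses it may never hold. Theorem 3 assumes isoperimetry along a range of temperatures instead of at one, and needs only about $\gamma^2/(8\ln T)$ examples. Rohatgi et al. (2025) show that a reversible walk on a tree tolerates average-case errors in its weights, which is similar in spirit.

The closest lower bounds are those of Risteski and Li (2016) and Jin et al. (2018). There an adversary chooses the error within a sup-norm budget. Here the error must be the fluctuation of an i.i.d. sample, and the learner sees the loss of each example. The exponential lower bounds of Ma et al. (2019) and He and Zhang (2025) concern objectives that are hard even with exact evaluations. Chen et al. (2026) study sampling with stochastic queries, where noise is drawn afresh at each query. We know of no earlier result that determines the tradeoff between queries, examples and excess risk under population isoperimetry, even up to constants.

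Several of our ingredients are classical. Simulated tempering is due to Marinari and Parisi (1992). Regeneration at the hottest level appears in Geyer and Thompson (1995), and penalizing frequently visited levels in Wang and Landau (2001). Zwanzig (1988) found that a rough one-dimensional potential slows diffusion exponentially in the variance of the roughness. One-way functions were used to separate efficient from unrestricted sample complexity by Decatur et al. (1999), Servedio (2000) and Shalev-Shwartz et al. (2012), and Theorem 2 borrows that idea.

## 2 Preliminaries

We take $\lambda=1/2$. This amounts to rescaling $w$ and does not change the effective dimension. The notation $\lesssim$ and $O(\cdot)$ hides universal constants, and $a\wedge b=\min\{a,b\}$. Let $\varphi_\beta$ be the density of $\mathcal N(0,I/\beta)$, and set
$$Z_\beta=\int e^{-\beta R}\varphi_\beta,\qquad \widehat Z_\beta=\int e^{-\beta\widehat R_S}\varphi_\beta .$$
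Both lie in $[e^{-\beta},1]$.

A density $p$ has *Poincaré constant at most* $\kappa$ if $\operatorname{Var}_pf\le\kappa\,\mathbb E_p\|\nabla f\|^2$ for every bounded $C^1$ function $f$ with bounded gradient. We use three standard facts (Bakry et al., 2014).

- If $p\propto e^{-U}$ and $\nabla^2U\succeq cI$, the constant is at most $1/c$.
- The constant of a product is at most the largest constant of its factors.
- Multiplying a density by a function with values in $[1,2]$, and renormalizing, at most doubles the constant.

**Definition 1 (Regular problems).** A problem is *$\kappa$-regular* if $d\le\kappa$, the risk is $\kappa$-Lipschitz, and $p_\beta$ has Poincaré constant at most $\kappa$ for every $\beta\ge1$. The class $\mathcal P_m(D,\kappa)$ consists of the $\kappa$-regular problems for which $R_\lambda$ has a unique minimizer and
$$\mathbb E_{p_\beta}R-R^\star\le\frac{D}{2\beta}\qquad\text{for }1\le\beta\le m.\tag{3}$$

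**Definition 2 (Query learners).** A *$T$-query learner* knows $d$, $m$ and the parameters of the class. It chooses up to $T$ points, adaptively and possibly at random. At each point it receives the values and all existing derivatives of the $m$ functions $\ell(\cdot,z_i)$. It then outputs any point. Its computation is unrestricted.

This covers $T$ steps of SGD or SGLD, with any step sizes, batch sizes and temperatures, as well as Metropolis chains and higher-order methods.

## 3 Sketch of the Analysis

The exponent $\gamma^2/(8m)$ arises in both bounds, for different reasons.

### 3.1 Lower Bound

We hide a word $\theta\in[q]^k$ in $k$ coordinates of the parameter. Each correct letter lowers the risk by about $\alpha/(2k)$. Because the letters act independently, the population Gibbs density finds them without meeting a bottleneck. It has found all of them by inverse temperature $\gamma$ if $k\ln q$ is slightly below $\gamma\alpha/2$.

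The learner observes these gains through signs of bias $\alpha$. Its sample therefore carries about $m\alpha^2/2$ nats of information on $\theta$, which leaves
$$\frac{\gamma\alpha}2-\frac{m\alpha^2}2$$
nats to be found by search. The choice $\alpha=\gamma/(2m)$ makes this $\gamma^2/(8m)$.

So far, missing $\theta$ costs only $\alpha/2$. To raise the cost, we add a quadratic well of effective dimension $D$ in further coordinates, present only when every letter is correct. A hidden well would normally destroy the Poincaré inequality. Entering this one costs $D/2$ nats, so if its depth is $D/(2\gamma)$, then $p_\beta$ barely feels it until $\beta=\gamma$. By then $p_\beta$ has already located $\theta$.

### 3.2 Upper Bound

Sampling error creates both barriers and traps in the empirical risk. High barriers occupy little population mass, so a Metropolis chain can avoid them. Traps inflate the partition function, but only by a factor $e^{\gamma^2/(8m)}$ in expectation.

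To pay this factor only once, we do not wait for the chain to mix. We bound the probability that a single excursion of a tempering chain, from the hottest level, reaches the target. The weights of the levels are unknown, so we start them too high and halve the weight of any level that holds the chain for too long. Reversibility ensures that a weight is rarely halved when it is already small.

## 4 Main results

### 4.1 Lower bounds

**Theorem 1 (Query Lower Bound).** *For every $\delta\in(0,1)$ there is $C$ such that the following holds. Suppose that $m\ge2$,*
$$m^C\le T\le e^{D/C}\qquad\text{and}\qquad CD^2\le m\ln T.$$
*Then there are a loss and a finite family of distributions, all giving problems in $\mathcal P_m(D,m^C)$, with these properties.*

*(i) The first three derivatives of the loss are bounded by $m^C$. In every problem, $H^\star\succeq0$, the effective dimension lies in $[(1-\delta)D,D]$, and*
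$$\langle\nabla R_\lambda(w),w-w^\star_\lambda\rangle\ge\tfrac12\|w-w^\star_\lambda\|^2\qquad\text{for all }w.$$

*(ii) In every problem, and for $1\le\beta\le m$,*
$$\mathbb E_S\mathbb E_{\widehat p_{S,\beta}}R-R^\star\le\frac D{2\beta}+\frac{\beta}{8m}.$$

*(iii) For every $T$-query learner $A$, some problem in the family has*
$$\mathbb E\,R(A(S))-R^\star\ge(1-\delta)\frac{D}{\sqrt{32\,m\ln T}}.$$

By (i), the Hessian is Lipschitz, and $R_\lambda$ has exactly one critical point, a nondegenerate minimum. The standing assumptions of Kuzborskij et al. therefore hold, and gradient flow on $R_\lambda$ converges exponentially fast from every starting point. The Hessian is not constant, but (ii) shows that Gibbs-ERM pays nothing for this.

At $\beta=2\sqrt{Dm}$, part (ii) gives excess risk $\frac12\sqrt{D/m}$. Taking $\ln T$ to be a small multiple of $D$ in (iii) shows that matching this can require $e^{\Omega(D)}$ queries.

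The next result removes the oracle. The loss is public, and the learner reads the examples themselves. A function is *one-way* if it is computable in polynomial time and no randomized polynomial-time algorithm inverts it on a uniform input with non-negligible probability.

**Theorem 2 (Polynomial-Time Lower Bound).** *Assume that injective one-way functions exist. Fix an integer $r\ge3$, let $k$ range over large powers of two, and put $D=k^{r+2}$ and $m=k^{2r}=D^{2-4/(r+2)}$. There are a polynomial-time computable loss and finite families of distributions on strings of polynomial length such that:*

- *the problems lie in $\mathcal P_m(D,m^{C})$ and satisfy (i) and (ii) of Theorem 1, with $\delta=1/16$ and a universal $C$;*
- *every randomized polynomial-time learner has expected excess risk at least $1/40$ on some problem of the family, for all large $k$.*

On the same problems, the excess risk of tuned Gibbs-ERM tends to zero.

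### 4.2 Matching upper bound

**Theorem 3 (Reaching the Population Gibbs Density).** *There is a universal $C_0$ such that the following holds for all $\kappa\ge2$, $\gamma\ge1$ and $\eta\in(0,1/2]$. Some algorithm evaluates $\widehat R_S$ at no more than*
$$\exp\left[\Big(\frac{\gamma}{\sqrt{8m}}+C_0\sqrt{\ln(\kappa\gamma/\eta)}\Big)^2\right]$$
*points and has the following guarantee. For every $\kappa$-regular problem and every fixed measurable set $\mathcal A$ with $p_\gamma(\mathcal A)\ge\eta$, one of these points lies in $\mathcal A$ with probability at least $1-\eta$.*

The probability is over the sample and the algorithm. The algorithm does not know $\mathcal A$, and the individual losses need not be continuous.

**Theorem 4 (Minimax Excess Risk).** *For every $\delta\in(0,1)$ there is $C$ such that, whenever $m\ge2$, $\kappa\ge m^C$, $\kappa^C\le T\le e^{D/C}$ and $CD^2\le m\ln T$,*
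$$\frac{(1-\delta)D}{\sqrt{32\,m\ln T}}\ \le\ \inf_{A}\ \sup_{\mathcal P_m(D,\kappa)}\ \big(\mathbb E\,R(A(S))-R^\star\big)\ \le\ \frac{(1+\delta)D}{\sqrt{32\,m\ln T}},$$
*where the infimum is over $T$-query learners.*

**Remark.** For fixed $\delta$, the theorem covers polynomial budgets $T$. The hard risks are non-convex, and we make no claim about the smaller class in which $R_\lambda$ is convex. We also do not claim that SGLD attains the upper bound.

## 5 Proofs

### 5.1 Common Tools

The first lemma is the standard PAC-Bayesian oracle inequality (Catoni, 2007; Alquier et al., 2016).

**Lemma 5.** *For every $\beta>0$,*
$$\mathbb E\widehat Z_\beta\le e^{\beta^2/(8m)}Z_\beta,\qquad \mathbb E_{p_\beta}R\le-\frac{\ln Z_\beta}\beta,\qquad \mathbb E_S\mathbb E_{\widehat p_{S,\beta}}R\le-\frac{\ln Z_\beta}\beta+\frac\beta{8m}.$$

*Proof.* Hoeffding's lemma gives $\mathbb E\,e^{\beta(R(w)-\widehat R_S(w))}\le e^{\beta^2/(8m)}$ for each $w$, which proves the first claim. The second follows from $\beta\,\mathbb E_{p_\beta}R+\mathrm{KL}(p_\beta\|\varphi_\beta)=-\ln Z_\beta$. The empirical version of this identity and the Donsker–Varadhan inequality give
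$$\beta\,\mathbb E_{\widehat p_{S,\beta}}R\le-\ln\widehat Z_\beta+\ln\int e^{\beta(R-\widehat R_S)}\varphi_\beta .$$
By Jensen's inequality the last term has mean at most $\beta^2/(8m)$. Also $\ln(\widehat Z_\beta/Z_\beta)\ge\beta\,\mathbb E_{p_\beta}(R-\widehat R_S)$, and the right side has mean zero. ∎

The second is a form of Hardy's inequality.

**Lemma 6.** *If $U\in C^1(\mathbb R)$ and $uU'(u)\ge cu^2$ for some $c>0$, then the density proportional to $e^{-U}$ has Poincaré constant at most $1/c$.*

*Proof.* We may assume $f(0)=0$. Since $0\le(f'-f/u)^2=f'^2-(f^2/u)'$, integration by parts gives
$$\int f'^2e^{-U}\ge\int f^2\,\frac{U'}{u}\,e^{-U}\ge c\int f^2e^{-U}.\qquad∎$$

The third contains the classical relation between escape probabilities and energy (Doyle and Snell, 1984).

**Lemma 7.** *Let $P$ be a Markov kernel, reversible for a finite measure $\Pi$, and let $\circ$ be a state with $\Pi(\{\circ\})=1$. Start the chain at $\circ$.*

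*(a) At every time, the chain lies in a given set $B$ with probability at most $\Pi(B)$.*

*(b) Suppose $\circ\notin B$. Let $f(x)$ be the probability of reaching $B$ before $\circ$ from $x$, so that $f(\circ)=0$ and $f=1$ on $B$. The chain reaches $B$ before its next visit to $\circ$ with probability*
$$\tfrac12\iint(f(x)-f(x'))^2\,\Pi(dx)P(x,dx').$$

*Proof.* The initial law is dominated by the invariant measure $\Pi$, which gives (a). For (b), let $g=1-f$. The integral equals $\langle g,g-Pg\rangle_\Pi$. We have $g=0$ on $B$ and $g=Pg$ outside $B\cup\{\circ\}$. Only $\circ$ contributes, and its contribution is $1-Pg(\circ)=Pf(\circ)$. ∎

### 5.2 The Hard Problems

Fix $\delta\in(0,1/32]$, $m\ge1/\delta$, $\alpha\in(0,1)$, and integers $k\ge1$ and $q\ge2$. Put $a=\frac12-2\delta$ and $L=\ln(m^7q)$. Let $D$ and $\gamma$ satisfy
$$\frac{2kL}\delta\le D\le2\delta\gamma,\qquad\gamma\le m,\qquad kL\le a\alpha\gamma.\tag{4}$$
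In particular $k\le m$ and $D\ge64$. Define
$$h=\frac\delta{10},\quad n=\Big\lfloor\frac{(1-\delta)D}h\Big\rfloor,\quad D_\star=\frac{nh}{1+h},\quad\epsilon=\frac{D_\star}{2(1+\delta)\gamma},\quad\tau=\frac1{3qm^4}.$$
Then
$$(1-2\delta)D\le D_\star\le nh\le(1-\delta)D,\qquad\frac1m\le(1-3\delta)\frac D{2\gamma}\le\epsilon\le\delta.\tag{5}$$

We use two fixed $C^3$ piecewise polynomials with rational coefficients and breakpoints.

- The bump $b$ is even and non-increasing on $[0,\infty)$. It equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$.
- The step $\chi$ is non-increasing and vanishes on $[1,\infty)$. It satisfies $\chi(-t)=1-\chi(t)$ and $|\chi'|\le2$.

For $v\ge0$ put $\psi(v)=\int_v^\infty\chi\big(\frac{t-\epsilon}{\delta\epsilon}\big)dt$, a smoothed version of $(\epsilon-v)_+$. We have $\psi(0)=\epsilon$ and $\psi'=-1$ near zero. Moreover,
$$-1\le\psi'\le0,\qquad0\le\psi''\le\frac2{\delta\epsilon},\qquad(\epsilon-v)_+\le\psi(v)\le((1+\delta)\epsilon-v)_+.\tag{6}$$

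The parameter is $w=(x,y)\in\mathbb R^n\times\mathbb R^k$. Letter $i\in[q]$ is placed at $t_i=3i\tau\le m^{-4}$. For $\theta\in[q]^k$, write $u_j=y_j-t_{\theta_j}$ and define
$$\Psi(x)=\psi\big(\tfrac h2\|x\|^2\big),\qquad B_\theta(y)=\prod_{j=1}^kb\Big(\frac{u_j}{2\tau}\Big),\qquad\Lambda_\theta(y)=-\sum_{j=1}^kt_{\theta_j}\sin u_j .$$
Here $\Psi$ is the well and $B_\theta$ switches it on. The term $\Lambda_\theta$, which is at most $m^{-3}$ in absolute value, prevents the regularizer from creating a second minimum.

An example from $\mathcal D_\theta$ is $z=(\theta,\iota,\xi,\zeta)$, generated as follows. The index $\iota$ is uniform on $[k]$. Given $\iota$, the vector $\xi\in\{\pm1\}^q$ has independent coordinates, with mean $\alpha$ at position $\theta_\iota$ and mean zero elsewhere. The bit $\zeta$ is independent and equals $1$ with probability $m^{-2}$. The loss is
$$\ell(w,z)=\frac12-a\sum_{i=1}^q\xi_i\,b\Big(\frac{y_\iota-t_i}\tau\Big)-B_\theta(y)\Psi(x)+\zeta m^2\Lambda_\theta(y).\tag{7}$$
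At most one bump in the sum is nonzero, so $|\ell-\frac12|\le a+\epsilon+1/m\le\frac12$. The risk is
$$R(w)=\frac12-\frac{a\alpha}k\sum_{j=1}^kb\Big(\frac{u_j}\tau\Big)-B_\theta(y)\Psi(x)+\Lambda_\theta(y).\tag{8}$$

**Lemma 8.** *Under (4), each of these problems lies in $\mathcal P_m(D,(mq)^{O(1)})$. It satisfies (i) and (ii) of Theorem 1, with derivative bound $(mq)^{O(1)}$ and effective dimension $D_\star$.*

*Proof.* The quantities $n$, $k$, $1/\tau$, $1/\delta$ and $1/\epsilon$ are all at most $(mq)^{O(1)}$. On the support of $\Psi$,
$$h^2\|x\|^2\le2h(1+\delta)\epsilon\le1.\tag{9}$$
The bounds on the dimension and the derivatives follow.

*The minimizer.* We have $\langle x,\nabla_xR_\lambda\rangle=(1-hB_\theta\psi')\|x\|^2\ge\|x\|^2$. Next,
$$\tfrac12y_j^2-t_{\theta_j}\sin u_j=g_j(u_j)+\text{const},\qquad\text{where }g_j(u)=\tfrac12u^2+t_{\theta_j}(u-\sin u).$$
Since $|1-\cos u|\le|u|$ and $t_{\theta_j}\le\frac12$,
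$$ug_j'(u)\ge\tfrac12u^2,\qquad\tfrac14u^2\le g_j(u)\le\tfrac34u^2.\tag{10}$$
The other terms of $R_\lambda$ are non-decreasing in $|u_j|$, so $u_j\,\partial_{y_j}R_\lambda\ge u_j^2/2$. This proves the gradient inequality in (i), with $w^\star_\lambda$ given by $x=0$ and $u=0$. At that point $R^\star=\frac12-a\alpha-\epsilon$ and $H^\star=\operatorname{diag}(hI_n,0)$. The effective dimension is therefore $D_\star$.

*Excess risk of the Gibbs densities.* Let $1\le\beta\le m$. If all $|u_j|\le\tau/4$, then $R-R^\star\le\frac h2\|x\|^2+m^{-3}$ by (6) and (8). Each event $|u_j|\le\tau/4$ has probability at least $\tau/9$ under $\varphi_\beta$, because $\beta y_j^2\le1$ on it. Hence
$$e^{\beta R^\star}Z_\beta\ge e^{-1}(1+h)^{-n/2}(\tau/9)^k\ge e^{-nh/2-kL}\ge e^{-D/2},$$
where the last step uses (4) and (5). Lemma 5 now gives both (3) and (ii).

*Poincaré inequality for $y$.* Let $\beta\ge1$. We use the coordinates $u$ for $y$. Let $\nu=\bigotimes_j\nu_j$, where
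$$\nu_j(u)\propto\exp\Big(-\beta g_j(u)+\frac{\beta a\alpha}k\,b(u/\tau)\Big).$$
The marginal of $p_\beta$ is
$$\rho\propto W(B_\theta)\,\nu,\qquad\text{where }W(t)=\mathbb E_{x\sim\varphi_\beta}\,e^{\beta t\Psi(x)}.$$
The function $W$ is non-decreasing and $W(0)=1$. By (10) and Lemma 6, each $\nu_j$ has Poincaré constant at most $2/\beta$. The same holds for each conditional law $\rho(\cdot\mid u_{-j})$, since $W(B_\theta)$ is non-increasing in $|u_j|$.

Suppose first that $\beta\le\gamma$. By (6) and the inequality $n\ln(1+h)\ge D_\star$,
$$W(1)\le1+e^{\beta(1+\delta)\epsilon}(1+h)^{-n/2}\le2 .$$
So $\rho$ has Poincaré constant at most $4/\beta$.

Now suppose that $\beta>\gamma$, and let $\mathcal I=[-\tau/2,\tau/2]$. By (10), $g_j\le3\tau^2/64$ on $[-\tau/4,\tau/4]$, while $g_j(u)\ge3\tau^2/64+u^2/16$ outside $\mathcal I$. Comparing the masses of these two sets and using (4),
$$\nu_j(\mathcal I^c)\le e^{-\beta a\alpha/k}\,\frac2\tau\int e^{-u^2/16}du\le\frac{15\,e^{-L}}\tau=\frac{45}{m^3}\le\frac1{2k}.$$
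Thus $\prod_j\nu_j(\mathcal I)\ge\frac12$.

Draw $U\sim\rho$ and $U'_j\sim\nu_j(\cdot\mid\mathcal I)$, all independently, and put $U^{(j)}=(U'_1,\dots,U'_j,U_{j+1},\dots,U_k)$. Each factor of $B_\theta$ takes its maximal value $1$ on $\mathcal I$. So if $u_1,\dots,u_j\in\mathcal I$, the value of $W(B_\theta)$ at $u$ is at least its $\nu$-average over the first $j$ coordinates. It follows that $U^{(j)}$ has density at most $2\rho$. For the same reason, $\nu_j(\cdot\mid\mathcal I)\le2\rho(\cdot\mid u_{-j})$ for every $u_{-j}$. Since $U^{(k)}$ is independent of $U^{(0)}=U$,
$$\begin{aligned}\operatorname{Var}_\rho f&\le\mathbb E\big(f(U)-f(U^{(k)})\big)^2\le k\sum_j\mathbb E\big(f(U^{(j-1)})-f(U^{(j)})\big)^2\\&\le8k\sum_j\mathbb E_\rho\operatorname{Var}(f\mid u_{-j})\le\frac{16k}\beta\,\mathbb E_\rho\|\nabla f\|^2 .\end{aligned}$$
In both cases, $\rho$ has Poincaré constant at most $16m$.

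*Poincaré inequality for $(x,y)$.* By (6) and (9),
$$\nabla_x^2R_\lambda\succeq\big(1-4h(1+\delta)/\delta\big)I\succeq\tfrac12I,\qquad\|\nabla\Psi\|\le1.$$
So the law of $x$ given $y$ has Poincaré constant at most $2/\beta$. For $\bar f(y)=\mathbb E[f\mid y]$, differentiation gives
$$\nabla\bar f=\mathbb E[\nabla_yf\mid y]+\beta\operatorname{Cov}(f,\Psi\mid y)\,\nabla B_\theta .$$
Applying the conditional Poincaré inequality to both $f$ and $\Psi$ gives $\beta^2\operatorname{Cov}(f,\Psi\mid y)^2\le4\,\mathbb E[\|\nabla_xf\|^2\mid y]$. Therefore
$$\operatorname{Var}_{p_\beta}f=\mathbb E\operatorname{Var}(f\mid y)+\operatorname{Var}_\rho\bar f\le\Big(2+16m\big(2+8\|\nabla B_\theta\|_\infty^2\big)\Big)\,\mathbb E_{p_\beta}\|\nabla f\|^2 .$$
Since $\|\nabla B_\theta\|_\infty^2\lesssim k/\tau^2$, this constant is $(mq)^{O(1)}$, uniformly in $\beta\ge1$. ∎

### 5.3 Lower Bounds

The closed sets $Q_\theta=\{w:\max_j|y_j-t_{\theta_j}|\le\tau\}$ are pairwise disjoint, and $B_\theta$ vanishes outside $Q_\theta$. By (8), under $\mathcal D_\theta$,
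$$R(w)-R^\star\ge\epsilon\,\mathbf 1\{w\notin Q_\theta\}-m^{-3}.\tag{11}$$

Draw $\theta$ uniformly, and let $V=(\iota_t,\xi_t)_{t\le m}$ collect the indices and signs in the sample. Let $\mathbb P_0$ be the law under which all signs are unbiased, so that $V$ is independent of $\theta$. The true law of $(\theta,V)$ has density
$$\mathcal L=\prod_{t=1}^m(1+\alpha X_t),\qquad X_t=\xi_{t,\theta_{\iota_t}},$$
with respect to $\mathbb P_0$. Under the true law, the $X_t$ are independent signs of mean $\alpha$. Finally, all the bits $\zeta_t$ vanish with probability at least $1-1/m$.

**Proof of Theorem 1.** It suffices to treat $\delta\le1/32$ and to prove the claims with $O(\delta)$ in place of $\delta$. The hypotheses imply $C^2\ln m\le D\le m/C^2$ and $\ln T\le m/C^3$. In particular, $m\ge1/\delta$ when $C$ is large. Set
$$s^2=\frac{2\ln T}{1-16\delta},\qquad\alpha=\frac s{\sqrt m},\qquad\gamma=2s\sqrt m,\qquad K=a\alpha\gamma=(1-4\delta)s^2,$$
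and
$$k=\Big\lfloor\frac{\delta K}{8\ln m}\Big\rfloor,\qquad q=\big\lfloor m^{-7}e^{K/k}\big\rfloor .$$
For large $C$ we have $k\ge1$, so $K/k$ lies between $\frac8\delta\ln m$ and $\frac{16}\delta\ln m$. Hence
$$2\le q\le m^{16/\delta},\qquad kL\le K,\qquad k\ln q\ge K-8k\ln m\ge(1-5\delta)s^2.$$
We also have $K\le4\ln T\le4D/C$, $D\le\gamma/\sqrt{8C}$ and $\gamma/(2m)=\alpha\le2C^{-3/2}$. So for large $C$, condition (4) holds and $\alpha\le\delta$. Lemma 8 gives membership in $\mathcal P_m(D,m^C)$, together with (i) and (ii).

For (iii), run the learner on the losses formed by the first two terms of (7) alone. This simulated run depends only on $V$ and on the learner's randomness. Its queries and output meet at most $T+1$ of the sets $Q_{\theta'}$. Let $\Theta$ be the set of these words $\theta'$.

Suppose that $\theta\notin\Theta$ and that all $\zeta_t$ vanish. Then the true and simulated losses agree near every queried point. By induction the two runs coincide, and the output lies outside $Q_\theta$.

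It remains to bound $\mathbb P(\theta\in\Theta)$. The inequality $\ln(1+v)\le v-v^2/2+v^3/3$ gives
$$\ln\mathcal L\le\alpha\sum_tX_t-\frac{s^2}2+\frac{\alpha s^2}3 .$$
By Hoeffding's inequality, $\sum_tX_t\le(1+\delta)m\alpha$ except with probability $e^{-\delta^2s^2/2}$. When this bound holds, $\ln\mathcal L\le(\frac12+2\delta)s^2$. Since $\mathbb P_0(\theta\in\Theta)\le2Tq^{-k}$ and $\ln T=(\frac12-8\delta)s^2$,
$$\mathbb P(\theta\in\Theta)\le e^{-\delta^2s^2/2}+2Tq^{-k}e^{(1/2+2\delta)s^2}\le e^{-\delta^2s^2/2}+2e^{-\delta s^2}\le\delta$$
for large $C$. By (11) and (5), the excess risk averaged over $\theta$ is at least
$$(1-2\delta)\epsilon-m^{-3}\ge(1-O(\delta))\frac D{2\gamma}\ge(1-O(\delta))\frac D{\sqrt{32\,m\ln T}}.\qquad∎$$

**Proof of Theorem 2.** Take $\delta=1/32$, $q=2$, $\alpha=m^{-1/2}$ and $\gamma=16D$. Then $a\alpha\gamma=7k^2$ and $L=O(r\ln k)$, so (4) holds for large $k$. All parameters in (7) are rational, and $\epsilon>1/36$ by (5).

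Let $G$ be an injective one-way function, and view $\theta$ as a $k$-bit string. Encode an example as $(G(\theta),\iota,\xi)$, and append $\theta$ only if $\zeta=1$. The loss (7) can be computed from this encoding. Given $w$, find the word $\theta'$ with $w\in Q_{\theta'}$, if there is one, and include the term $B_{\theta'}\Psi$ exactly when $G(\theta')=G(\theta)$. Injectivity makes this correct. The time is polynomial in $k$, the length of $w$ and the number of bits of precision. Lemma 8 applies unchanged.

Now fix a polynomial-time learner. Given $G(\theta)$, generate $V$ under $\mathbb P_0$, run the learner with all $\zeta_t=0$, and return the word whose set $Q_{\theta'}$ contains the output. This is a polynomial-time attempt to invert $G$, so its success probability $\pi_k$ tends to zero.

We have $\mathbb E_0\mathcal L^2=(1+\alpha^2)^m\le e$. By Cauchy–Schwarz, the learner's output on a true sample lies in $Q_\theta$ with probability at most $1/m+\sqrt{e\pi_k}$. By (11), its excess risk averaged over $\theta$ is at least $1/36-o(1)$. ∎

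### 5.4 The Tempering Algorithm

Symbols introduced from here on are unrelated to those of Sections 5.2 and 5.3. Fix a $\kappa$-regular problem and a set $\mathcal A$ with $p_\gamma(\mathcal A)\ge\eta$. Put $\Gamma=\kappa\gamma/\eta$ and $J=\lceil6d\gamma\rceil+1$. Let $1=\beta_1\le\dots\le\beta_J=\gamma$ be equally spaced. Set $\mu_0=\varphi_1$, and $\mu_j=p_{\beta_j}$ for $j\ge1$.

Let $g_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. For nonnegative integrable functions $\pi=(\pi_0,\dots,\pi_J)$ and bounded functions $f=(f_0,\dots,f_J)$, define
$$\begin{aligned}\mathcal E_\pi(f)={}&\frac13\sum_{j=1}^J\int(f_j-f_{j-1})^2\,(\pi_j\wedge\pi_{j-1})\\&+\frac16\sum_{j=1}^J\iint\big(f_j(w)-f_j(w')\big)^2\big(\pi_j(w)\wedge\pi_j(w')\big)\,g_\sigma(w'-w)\,dw\,dw' .\end{aligned}$$
We first bound this energy from below for the population densities.

**Lemma 9.** *There are $\sigma,\omega\in[\Gamma^{-O(1)},1]$, depending only on $d,\kappa,\gamma,\eta$, with the following property. If the $f_j$ are measurable with values in $[0,1]$, $f_0=0$, and $f_J=1$ on $\mathcal A$, then $\mathcal E_\mu(f)\ge\omega$.*

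*Proof.* The mean under $p_\beta$ of a positive power of $R_\lambda$ is non-increasing in $\beta$, since its derivative is minus its covariance with $R_\lambda$. Also $e^{-1}\varphi_1\le p_1\le e\varphi_1$. So for $\beta\ge1$,
$$\mathbb E_{p_\beta}R_\lambda\le3d,\qquad\mathbb E_{p_\beta}\|w\|^3\le\mathbb E_{p_1}(2R_\lambda)^{3/2}\lesssim d^{3/2}.$$
In particular $\|\partial_\beta p_\beta\|_{L^1}=\mathbb E_{p_\beta}|R_\lambda-\mathbb E_{p_\beta}R_\lambda|\le6d$. Hence $\int\mu_j\wedge\mu_{j-1}\ge\frac12$ for $j\ge2$. For $j=1$ this overlap is at least $1/e$.

Let $a_j$ and $v_j$ be the mean and variance of $f_j$ under $\mu_j$. Let $e_j$ and $t_j$ be the $j$-th single and double integrals in $\mathcal E_\mu(f)$. Integrating
$$(a_j-a_{j-1})^2\le3(a_j-f_j)^2+3(f_j-f_{j-1})^2+3(f_{j-1}-a_{j-1})^2$$
against $\mu_j\wedge\mu_{j-1}$ gives $(a_j-a_{j-1})^2\le9(v_j+e_j+v_{j-1})$. Moreover $a_0=v_0=0$ and $(1-a_J)^2\le v_J/\eta$. By Cauchy–Schwarz,
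$$\frac1{J+1}\le9\sum_je_j+\frac{10}\eta\sum_jv_j.\tag{12}$$

To bound $v_j$, let $w'=w+\sigma G$ with $G$ standard Gaussian, and put
$$s(w)=\mathbb E_G\big(f_j(w')-f_j(w)\big)^2,\qquad\bar f(w)=\mathbb E_Gf_j(w').$$
Then $(f_j-\bar f)^2\le s$. The identity $\nabla\bar f(w)=\sigma^{-1}\mathbb E_G[(f_j(w')-f_j(w))G]$ gives $\|\nabla\bar f\|^2\le s/\sigma^2$. The Poincaré inequality for $\bar f$ therefore yields $v_j\le4\kappa\sigma^{-2}\,\mathbb E_{\mu_j}s$.

Splitting according to whether $\mu_j(w')\ge\mu_j(w)/e$, with $w\sim\mu_j$, we get
$$\mathbb E_{\mu_j}s\le3t_j+\mathbb P\big(\gamma|R_\lambda(w')-R_\lambda(w)|>1\big).$$
For $\sigma\le1$ we have $|R_\lambda(w')-R_\lambda(w)|\le\sigma\|G\|(\kappa+\|w\|+\|G\|)$. By Markov's inequality for the third moment, the last probability is $O(\gamma^3\kappa^5\sigma^3)$. So for a universal $C_1\ge1$,
$$v_j\le12\kappa\sigma^{-2}t_j+C_1\gamma^3\kappa^6\sigma .$$
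Choose $\sigma=\eta/\big(20C_1J(J+1)\gamma^3\kappa^6\big)$. Then (12) gives
$$\frac1{2(J+1)}\le\frac{720\kappa}{\eta\sigma^2}\,\mathcal E_\mu(f),$$
which proves the lemma. ∎

**The chain.** Given weights $c_1,\dots,c_J>0$, put
$$\pi_0=\varphi_1,\qquad\pi_j=c_j\,e^{-\beta_j\widehat R_S}\varphi_{\beta_j}\quad(1\le j\le J),\qquad\pi_{J+1}=0 .$$
The states are a point $\circ$ and the pairs $(j,w)$ with $1\le j\le J$. We call $j$ the level.

- From $(j,w)$, propose $(j,w+\sigma G)$, $(j+1,w)$ or $(j-1,w)$, each with probability $1/3$. Accept a proposal $(j',w')$ with probability $1\wedge\big(\pi_{j'}(w')/\pi_j(w)\big)$. An accepted move to level $0$ lands at $\circ$.
- From $\circ$, with probability $1/3$ draw $w\sim\varphi_1$ and propose $(1,w)$. Accept with probability $1\wedge\big(\pi_1(w)/\pi_0(w)\big)$.

In all other cases the chain stays in place. Each step evaluates $\widehat R_S$ at no more than one new point. The chain is reversible for the measure that has mass $1$ at $\circ$ and density $\pi_j$ on level $j$. The mass of level $j$ is $M_j=c_j\widehat Z_{\beta_j}$. The energy in Lemma 7(b) is $\mathcal E_\pi(f)$, with $f_0=f(\circ)$ and $f_j=f(j,\cdot)$.

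**The algorithm.** Start with $c_j=e^\gamma$ for all $j$, and run $E$ epochs. In each epoch:

1. Start the chain at $\circ$ and generate $N$ states, keeping the weights fixed.
2. If some level $j\ge1$ contains at least $N/(2J)$ of these states, halve $c_j$ for one such $j$. Otherwise call the epoch *quiet*.

To set the parameters, choose $\vartheta\in[\Gamma^{-O(1)},1]$ so that
$$E=J\big\lceil\log_2(2e^\gamma/\vartheta)\big\rceil+1\qquad\text{satisfies}\qquad2J^2E\vartheta\le\eta/4 .$$
This is possible because $E$ is logarithmic in $1/\vartheta$. Then put
$$t=\sqrt{\frac{\ln(8J/(\eta\omega))}{2m}},\qquad r=\frac{\vartheta\eta}{8J}\,e^{-\gamma^2/(8m)-\gamma t},\qquad N=\Big\lceil2+\frac4{r\omega}\ln\frac{4E}\eta\Big\rceil .$$

**Proof of Theorem 3.** The number of evaluations is at most $EN\le\Gamma^{O(1)}e^{\gamma^2/(8m)+\gamma t}$. Since $t\lesssim\sqrt{(\ln\Gamma)/m}$, this has the stated form.

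*Good samples.* Let $\mathcal B=\{w:\widehat R_S(w)>R(w)+t\}$. Call $S$ good if
$$\widehat Z_{\beta_j}\le\frac{4J}\eta\,e^{\gamma^2/(8m)}Z_{\beta_j}\ \text{ for all }j,\qquad\text{and}\qquad\sum_{j=1}^J\mu_j(\mathcal B)\le\frac\omega2 .$$
The first condition fails with probability at most $\eta/4$, by Lemma 5 and Markov's inequality. So does the second, because Hoeffding's inequality gives $\mathbb E\sum_j\mu_j(\mathcal B)\le Je^{-2mt^2}=\eta\omega/8$. From now on fix a good sample.

*The weights stay large.* Initially $1\le M_j\le e^\gamma$. Call a halving of $c_j$ premature if $M_j<\vartheta$ just before it. By Lemma 7(a), a level with $M_j<\vartheta$ contains at most $N\vartheta$ states of an epoch in expectation. It therefore reaches $N/(2J)$ states with probability at most $2J\vartheta$. A union bound shows that a premature halving occurs with probability at most $2J^2E\vartheta\le\eta/4$.

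If none occurs, then $M_j\ge\vartheta/2$ throughout, and each weight is halved at most $\log_2(2e^\gamma/\vartheta)$ times. By the choice of $E$, some epoch is then quiet.

*Quiet epochs reach the target.* Consider an epoch that starts with $M_j\ge\vartheta/2$ for all $j$. Outside $\mathcal B$,
$$\pi_j\ge c_jZ_{\beta_j}e^{-\gamma t}\mu_j\ge r\mu_j\qquad(1\le j\le J),$$
and $\pi_0=\mu_0\ge r\mu_0$. Let $f$ be the function of Lemma 7(b) for the target $\{J\}\times\mathcal A$. Restricting all integrals in $\mathcal E_\mu(f)$ to points outside $\mathcal B$ removes at most $\frac23\sum_j\mu_j(\mathcal B)\le\omega/2$. Lemma 9 therefore gives
$$\mathcal E_\pi(f)\ge r\omega/2 .$$
So each excursion from $\circ$ reaches the target with probability at least $r\omega/2$.

In a quiet epoch, more than $N/2$ states equal $\circ$. By the strong Markov property, the probability that the epoch is both quiet and misses the target is at most
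$$(1-r\omega/2)^{N/2-1}\le\frac\eta{4E}.$$
Summing over epochs contributes $\eta/4$. Together with bad samples and premature halvings, the total failure probability is at most $\eta$. ∎

### 5.5 Minimax Excess Risk

**Proof of Theorem 4.** The lower bound is Theorem 1. For the upper bound we may assume $\delta\le1/4$ and prove the claim with $O(\delta)$ in place of $\delta$.

Hold out $m'=\lceil\delta m\rceil$ examples. Run the algorithm of Theorem 3 on the others, with
$$\eta=\frac1m,\qquad\gamma=(1-\delta)\sqrt{8(m-m')\ln T}.$$
As before, $\ln T\le m/C^3$, so $1\le\gamma\le m$ for large $C$. Also $\ln(\kappa\gamma/\eta)\le3\ln\kappa\le(3/C)\ln T$. For large $C$, the algorithm therefore queries at most $T$ points. Output the queried point with the smallest held-out risk, or the origin if there is none.

Since $0\le R\le1$, Markov's inequality shows that $\mathcal A=\{R\le\mathbb E_{p_\gamma}R+2/m\}$ has $p_\gamma(\mathcal A)\ge1/m$. By Theorem 3, some queried point lies in $\mathcal A$ except with probability $1/m$.

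The queried points are independent of the held-out examples. By Hoeffding's maximal inequality, selecting among them costs at most $\sqrt{\ln T/(2m')}$ in expectation. Using (3),
$$\mathbb E\,R(A(S))-R^\star\le\frac D{2\gamma}+\frac3m+\sqrt{\frac{\ln T}{2\delta m}} .$$
The first term is $(1+O(\delta))D/\sqrt{32\,m\ln T}$. Because $\ln T\le D/C$, the other two are at most $\delta D/\sqrt{32\,m\ln T}$ for large $C$. ∎
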